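# Clustering Ensemble Is Hard for Every Additive Metric Aligned with the Partition Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus of several clusterings is often defined as their median partition with respect to a dissimilarity measure. Finding it is NP-hard for the Mirkin distance, and this has motivated a search for other measures whose search space can be pruned. We show that, within a wide family, no choice of measure makes the problem tractable. The median partition problem is NP-hard for *every* metric that is invariant under renaming of the objects, additive over disjoint sets of objects, and aligned with the refinement order. Under the Exponential Time Hypothesis, no subexponential-time prune can produce a list of candidates that always contains a median. The family includes the lattice metric, the variation of information and the generalized entropy metrics. The reductions also give NP-hardness for the transfer and van Dongen distances, the adjusted Rand and Jaccard indices, and normalized mutual information. Finally, we characterize the metrics that allow a $q$-quota prune, which answers a question of Vega-Pons and Avesani in the metric case.

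**Keywords:** Clustering ensemble, median partition, partition lattice, NP-hardness, search space reduction, quota rule.

## 1 Introduction

A clustering ensemble method receives several partitions of the same objects and returns one partition that summarizes them. The usual formal definition of this summary is the median partition [1, 2]. It depends on a measure for comparing partitions, and many such measures are available. It is therefore natural to look for one that is informative and also leads to a tractable problem.

Let $X$ be a set of $n$ objects and let $\mathbb P_X$ be the set of its partitions. An *ensemble* is a list $\mathbb P=(P_1,\dots,P_m)$ of partitions of $X$, with repetitions allowed. Given a dissimilarity $d$, a *median* is a partition that minimizes

$$SoD(Z)=\sum_{i=1}^m d(Z,P_i). \tag{1}$$

Most of what is known about the complexity of (1) concerns the Mirkin distance. For it, the problem is NP-hard [3] and APX-hard for three partitions [4], and a 1.21-approximation was recently obtained [5]. Hardness is also known for a related objective built on the transfer distance [6]. These proofs depend on the formula of the measure. The general hardness result in [7] concerns clustering points under a utility function, rather than medians for a fixed measure.

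Vega-Pons and Avesani [8] proposed choosing the measure so that the search space can be pruned. They showed that every median for the *lattice metric* is coarser than the majority partition, and observed very large reductions of the search space. Relations of this kind between medians and majorities go back to Leclerc [9, 10]. Two matters are left open in [8]. The authors suggest that the problem is hard for any meaningful measure, and they ask which measures allow prunes based on other quotas, such as $2/3$ or $3/4$.

In this paper we prove a precise form of the first statement. Three standard properties of a metric already imply NP-hardness, with no assumption about its formula, its growth or even its computability. An axiomatic hardness theorem is known for voting [11], but there the axioms single out one rule. Ours are satisfied by infinitely many metrics with very different medians. We know of no earlier result of this kind for partitions, nor of a published hardness proof for the lattice metric. We also answer the second question for metrics.

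Section 2 introduces the family of metrics. Section 3 gives two reductions, proves that one of them always applies, and extends the result to other common measures. Section 4 studies the quota prunes, and Section 5 concludes.

## 2 Partition Lattice

We write $P\preceq Q$ if every cluster of $P$ is contained in a cluster of $Q$. This order makes $\mathbb P_X$ a lattice, with meet $\wedge$ and join $\vee$. Its least element $\mathbf 0$ consists of singletons, and its greatest element $\mathbf 1$ has one cluster. The *atom* $P_{xy}$ has $\{x,y\}$ as its only non-singleton cluster. The number of clusters of $P$ is $|P|$. For partitions of disjoint sets, $P\sqcup P'$ is the partition formed by the clusters of both.

A partition $Z$ lies *between* $P$ and $Q$ if $d(P,Z)+d(Z,Q)=d(P,Q)$. For a metric, these partitions are exactly the medians of the ensemble $(P,Q)$.

**Definition 1.** *Let $d$ be a metric on $\mathbb P_X$ for every finite set $X$. We call $d$* regular *if it satisfies:*

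- *(R1) Invariance: $d$ is preserved by bijections between sets of objects.*
- *(R2) Additivity: $d(P\sqcup P',Q\sqcup Q')=d(P,Q)+d(P',Q')$ for $P,Q\in\mathbb P_X$ and $P',Q'\in\mathbb P_{X'}$, where $X\cap X'=\emptyset$.*
- *(R3) Alignment: $P$ lies between $\mathbf 0$ and $Q$ if and only if $P\preceq Q$.*

These conditions are modelled on the axioms of Meilă [12]. Normalizing $d$ by a factor that depends only on $n$ does not change its medians.

*Example 1.* Let $v(P)=\sum_{C\in P}f(|C|)$ and

$$d(P,Q)=v(P)+v(Q)-2v(P\wedge Q). \tag{2}$$

The choice $f(s)=\binom s2$ gives the Mirkin distance. The choice $f(s)=s\log_2s$ gives $n$ times the variation of information [12], and $f(s)=s^\alpha-s$ with $\alpha>1$ gives the generalized entropy metrics [13]. All of these are regular, as is the lattice metric

$$\delta(P,Q)=|P|+|Q|-2|P\vee Q|.$$

A regular metric need not be expressed through meets or joins. Let $M_P$ be the orthogonal projection onto the vectors that are constant on the clusters of $P$. The trace norm $\tau(P,Q)=\|M_P-M_Q\|_1$ is regular, because it equals $|P|-|Q|$ exactly when $M_P-M_Q$ is positive semidefinite. Positive combinations of regular metrics are regular.

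For an arbitrary regular metric we define

$$v(P)=d(\mathbf 0,P),\qquad D(P,Q)=\tfrac12\bigl(d(P,Q)+v(P)-v(Q)\bigr).$$

Let $f(s)=d(\mathbf 0,\mathbf 1)$ on $s$ objects. Let $g(a,b)=D(P_{xy},\{C,C'\})$, where $x\in C$, $y\in C'$, $|C|=a$ and $|C'|=b$. Thus $f$ is the cost of forming a cluster, and $g$ is the cost of separating a pair. Finally, put

$$\psi(s)=\frac{f(s)}s,\qquad L=\sup_s\psi(s)\in(0,\infty],\qquad h(s)=\frac{g(s,s)}2 .$$

**Proposition 1.** *Let $d$ be regular.*

1. *$D$ is nonnegative and additive, and $D(P,Q)=0$ if and only if $P\preceq Q$. It does not decrease when $P$ is coarsened or $Q$ is refined. If $Q\preceq P$, then $D(P,Q)=v(P)-v(Q)$.*
2. *$v(P)=\sum_{C\in P}f(|C|)$. Moreover, $\psi(s)\to L$, and $\psi(s)<L$ for all $s$.*
3. *If $x,y$ lie in different clusters of $Q$, of sizes $a,b$, then $D(P_{xy},Q)=g(a,b)$. The function $g$ is positive, symmetric and nonincreasing in each argument.*
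4. *If the clusters of $Q$ have size at most $K$ and $P\npreceq Q$, then $D(P,Q)\ge2h(K)$.*
5. *If the clusters of $Q$ have size at most $K$ and $P\preceq Q$, then $d(P,Z)+d(Z,Q)-d(P,Q)$ is zero for $P\preceq Z\preceq Q$, and is at least $4h(K)$ otherwise.*

*Proof.* (1) Nonnegativity is the triangle inequality, and additivity follows from (R2). The zero set and the last formula follow from (R3). Monotonicity follows from $D(P,R)\le D(P,Q)+D(Q,R)$.

(2) The formula follows from (R1) and (R2). By (R3), $f(a+b)-f(a)-f(b)$ is the distance between two distinct partitions, so it is positive. Fekete's lemma for superadditive sequences gives $\psi(s)\to L$, and $\psi(s)<\psi(2s)\le L$.

(3) By additivity, the other clusters of $Q$ contribute zero. Merging a singleton into the cluster of $x$ coarsens $Q$, so $g(a+1,b)\le g(a,b)$. Positivity follows from (1), and symmetry from (R1).

(4) Choose $P_{xy}\preceq P$ with $P_{xy}\npreceq Q$. Then $D(P,Q)\ge D(P_{xy},Q)\ge g(K,K)$.

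(5) The expression equals $2D(P,Z)+2D(Z,Q)$. If $Z\npreceq Q$, apply (4) to the second term. If $Z\preceq Q$ and $P\npreceq Z$, apply it to the first. □

When $L<\infty$ we will also use the positive ratio

$$r(s)=\frac{h(s)}{L-\psi(s)} .$$

## 3 Methods

We reduce from two problems: maximum independent set in 3-regular graphs, and perfect three-dimensional matching with every element in at most three triples (3DM). Both are NP-hard [14]. Both have linear-size reductions from sparse 3-SAT, so under the Exponential Time Hypothesis (ETH) neither can be solved in time $2^{o(N)}$ [15–17]. Here $N$ is the number of vertices or elements.

**Definition 2.** *A measure $d$ is* hard *if, for one of these two problems, each instance can be transformed in polynomial time into an ensemble on $O(N)$ objects, so that the instance can be solved in polynomial time from any list of partitions that contains a median.*

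The metric is fixed throughout, and constants may depend on it. Each reduction has finitely many integers built in and never evaluates $d$.

### 3.1 Reduction based on frustrated pairs

Fix a finite set $U$ and call its partitions *states*. A *unary test* and a *binary test* are functions of the form

$$F(S)=d(S\sqcup Y,R),\qquad F(S,T)=d(S\sqcup T\sqcup Y,R).$$

The arguments are placed on disjoint copies of $U$. The *context* $Y$ is a fixed partition of a further, possibly empty, set. The *reference* $R$ is a fixed partition of all these objects. Fixing one argument of a binary test gives a unary test. By (R1), applying a permutation of $U$ to one argument of a test gives another test.

A set of states is *selectable* if it is obtained from $\mathbb P_U$ in finitely many steps, each of which keeps those remaining states that minimize some finite sum of unary tests. For a binary test, let

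$$J_F(A,B)=F(A,A)+F(B,B)-F(A,B)-F(B,A).$$

Terms that depend on only one argument cancel in $J_F$. Since $v$ is additive, we may therefore compute $J_F$ with $2D(\cdot,R)$ or $2D(R,\cdot)$ in place of $d(\cdot,R)$.

**Definition 3.** *A metric is* frustrated *if, for some $U$, there are a selectable pair $\{A,B\}$ and a binary test $F$ with $J_F(A,B)>0$.*

This adapts the non-submodularity criterion of valued constraint satisfaction [18, 19].

**Proposition 2.** *Every frustrated regular metric is hard.*

*Proof.* Let $\{A,B\}$ be selected in $\ell$ steps, and let $J=J_F(A,B)>0$. Given a 3-regular graph $(V,E)$, take the following disjoint sets of objects:

- a copy $U_u$ of $U$ for each vertex $u$;
- for each vertex and each unary test used in the selection, a copy of the context of that test;
- for each ordered pair of adjacent vertices, a copy of the context of $F$.

There are $O(|V|)$ objects. Let $Y^*$ be the union of all the contexts. Call $Z$ *proper* if $Z=\bigsqcup_uS_u\sqcup Y^*$ for some states $S_u$. We build the ensemble in levels.

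*Level 0* consists of the least and greatest proper partitions, $Z^-$ and $Z^+$. By Proposition 1(5), its cost is constant on proper partitions and exceeds that value by at least a positive constant elsewhere.

*Level $i$*, for $1\le i\le\ell$, has one partition for each test $F'$ in the $i$-th selection step. For every $u$, this partition equals the reference of $F'$ on $U_u$ together with the corresponding context. On all other objects it agrees with $Y^*$. By (R2), its distance to a proper $Z$ is $\sum_uF'(S_u)$. Hence, minimizing levels $0,\dots,\ell$ in order leaves exactly the proper partitions with all $S_u\in\{A,B\}$. For these, put $x_u=1$ if $S_u=B$, and $x_u=0$ otherwise.

*Level $\ell+1$* starts with two partitions for each ordered pair $(u,w)$ of adjacent vertices. Both equal the reference of $F$ on $U_u$, $U_w$ and the context of $(u,w)$, and both agree with $Y^*$ on the other contexts. On all remaining copies of $U$, the first has state $A$ and the second has state $B$. Their total distance to $Z$ is $2F(S_u,S_w)$ plus a constant. Since the graph is regular, the sum over all ordered pairs is

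$$\text{const}+\alpha\sum_ux_u+4J\sum_{\{u,w\}\in E}x_ux_w,$$

where $\alpha$ depends only on $F,A,B$.

Repeat these partitions $c$ times, where $J'=4cJ>d(A,B)$. Adding the proper partition with all states $A$, or the one with all states $B$, changes the linear coefficient by $+d(A,B)$ or $-d(A,B)$. A constant number of such additions brings the cost of the level to

$$\text{const}-\mu\sum_ux_u+J'\sum_{\{u,w\}\in E}x_ux_w,\qquad 0<\mu<J'. \tag{3}$$

Removing a chosen vertex that has a chosen neighbor decreases (3). Its minimizers are therefore exactly the maximum independent sets.

It remains to enforce the order of the levels. Each level has $O(|V|)$ partitions, all with clusters of bounded size. Since $d(P,Q)\le v(P)+v(Q)$, its cost at a proper partition is at most $C|V|^2$ for a constant $C$. There is also a constant $\eta>0$ such that a partition that survives the levels before $i\le\ell$, but not level $i$, loses at least $\eta$ there.

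Repeat level $i$ exactly $W^{\ell+1-i}$ times, where $W\ge2$ is an integer of order $|V|^2$ with $W>2C|V|^2/\eta$. A first failure at level $i$ costs at least $\eta W^{\ell+1-i}$. Compared with a partition that survives all levels, it saves at most $2C|V|^2W^{\ell-i}$ on the later levels. Thus every median survives all levels and encodes a maximum independent set.

The ensemble has polynomial size because $\ell$ is constant. Given a list that contains a median, we return the largest independent set encoded in it. □

**Proposition 3.** *If a regular metric is not frustrated, then*

$$g(a,b)\ge h(a)+h(b)\qquad\text{for all }a,b\ge1. \tag{4}$$

*Proof.* We may assume $a<b$. Let $|U|=b$, $A=\{C,U\setminus C\}$ with $|C|=a$, and $B=\{U\}$. By Proposition 1(5), the sum $d(\cdot,A)+d(\cdot,B)$ selects $\{A,B\}$. Take $x\in C$, and let $x'$ be its counterpart in a second copy of $U$. The test with empty context and reference $P_{xx'}$ has

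$$J_F(A,B)=2\bigl(g(a,a)+g(b,b)-2g(a,b)\bigr).$$

This is not positive, which gives (4). □

### 3.2 Reduction based on tilings

A *$k$-tiling* of a graph is a partition of its vertices into connected sets of size $k$. Deciding whether one exists is NP-complete for each $k\ge3$ [20]. We need a version with bounded degree and large girth, so we include a proof using the standard gadgets.

**Proposition 4.** *For fixed $k\ge3$ and $\ell$, 3DM has a linear-size reduction to the existence of a $k$-tiling in a graph with maximum degree at most 4 and girth greater than $\ell$.*

*Proof.* We first use vertex weights and ask for connected parts of weight $k$. Put $(u_1,u_2,u_3)=(1,1,k-2)$. Each element of the $i$-th class becomes a vertex of weight $u_i$. For each triple $(e_1,e_2,e_3)$, add a path $c_1c_2c_3$, with $c_i$ of weight $u_i$. Add also vertices $b_i$ of weight $k-u_i$, with $b_i$ adjacent to $c_i$ and $e_i$.

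Each $b_i$ must form a part with exactly one of its two neighbors, and each element must be paired with exactly one such vertex. In each triple, the unpaired vertices $c_i$ must have total weight $0$ or $k$. So a triple takes none or all of its elements, and solutions correspond to perfect matchings.

Replace a vertex of weight $w$ by a vertex with a pendant path of $w-1$ vertices. This path must lie in the part of its root. The resulting unweighted graph has maximum degree at most 4.

Inserting $k$ new vertices into an edge preserves the existence of a tiling. To see this, fix a spanning tree of each part. If the edge is in no tree, the new vertices form a new part. Otherwise its removal leaves pieces of sizes $a$ and $k-a$, which the new vertices complete to two parts.

Conversely, in a tiling of the subdivided graph, the new vertices either form a part or are shared between the two distinct parts containing the endpoints. In the second case, deleting them and joining what remains gives one connected set of size $k$. Applying the insertion $\ell$ times to each original edge gives the required girth. □

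**Proposition 5.** *Let $d$ be regular and satisfy (4). If $L=\infty$, or if $L<\infty$ and $r$ is bounded, then $d$ is hard.*

*Proof.* **The objective.** For rational weights $w_{xy}\ge0$ on unordered pairs and rational $\lambda>0$, let

$$\mathcal E(Z)=\lambda v(Z)+\sum_{\{x,y\}}w_{xy}D(P_{xy},Z).$$

We have

$$d(Z,P_{xy})=2D(P_{xy},Z)+v(Z)-f(2),\qquad d(Z,\mathbf 1)=f(n)-v(Z).$$

Let $c$ be a common denominator of $\lambda$ and the weights. Take $cw_{xy}$ copies of each $P_{xy}$, $c\sum w_{xy}$ copies of $\mathbf 1$, and $2c\lambda$ copies of $\mathbf 0$. This ensemble has $SoD=2c\,\mathcal E+\text{const}$.

Let $\partial C$ be the total weight of the pairs with exactly one object in $C$. By (4),

$$\mathcal E(Z)\ge\sum_{C\in Z}\kappa(C),\qquad \kappa(C)=\lambda f(|C|)+h(|C|)\,\partial C. \tag{5}$$

Equality holds when all clusters have the same size.

**The preferred cluster size.** For an integer $t\ge1$, put

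$$\beta(j)=\lambda t\,\psi(jt)+\Bigl(2+\frac2j\Bigr)h(jt).$$

The second summand is strictly decreasing in $j$. We claim that $t$ and $\lambda>0$ can be chosen so that

$$\beta(4)<\min\{\beta(1),\ \beta(2),\ \lambda tL\}. \tag{6}$$

If $L=\infty$, take $t=1$ and $\lambda$ small. If $L<\infty$, there is a $t$ with

$$\tfrac52\,r(4t)<3\min\{r(t),r(2t)\}.$$

Otherwise, the positive numbers $\mu_i=\min\{r(2^i),r(2^{i+1})\}$ would satisfy $\mu_{i+2}\ge\frac65\mu_i$, and $r$ would be unbounded. Choose $\lambda t$ strictly between the two sides. Then

$$\beta(j)-\lambda tL=\bigl(L-\psi(jt)\bigr)\bigl((2+2/j)\,r(jt)-\lambda t\bigr)$$

is negative for $j=4$ and positive for $j=1,2$. This proves (6).

Since $\psi(s)\to L$, there is an $\ell\ge4$ with

$$\beta(4)<\lambda t\inf_{s>\ell t}\psi(s). \tag{7}$$

The values $\beta(1),\dots,\beta(\ell)$ are distinct affine functions of $\lambda$. A small perturbation makes $\lambda$ rational and these values distinct, while preserving (6) and (7). Let $\beta^*=\beta(k)$ be the least of them. By (6), $k\ge3$.

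**The instance.** Let $G$ be a graph from Proposition 4 for these $k$ and $\ell$. Take $4\ell^2+1$ disjoint copies of $G$, with edges of weight 1. Join every two copies of a vertex $u$ by an auxiliary edge of weight $(4-\deg u)/(4\ell^2)$. Every vertex now has weighted degree 4.

Consider a set of $j\le\ell$ vertices that has $p$ components with respect to the original edges. By the girth condition, it contains $j-p$ original edges. Its auxiliary edges have total weight less than $1/2$, and there are none if $p=1$. Its boundary weight is therefore exactly $2j+2$ if $p=1$, and at least $2j+3$ otherwise.

Replace each vertex by a group of $t$ objects, and attach its edges to the first of them. Give each pair inside a group an integer weight $W$ with $Wh(\ell t)\ge\beta^*\ell+1$. Call a set of objects a *tile* if it is the union of $k$ groups whose vertices form a connected set in one copy of $G$.

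We claim that $\kappa(C)=\beta^*|C|/t$ for every tile, and that there is a constant $\eta>0$ such that

$$\kappa(C)\ge\beta^*|C|/t+\eta \tag{8}$$

for every other nonempty set $C$. There are three cases.

- If $|C|>\ell t$, then (8) follows from $\kappa(C)\ge\lambda\psi(|C|)|C|$ and (7).
- If $|C|\le\ell t$ and $C$ splits a group, then $\kappa(C)\ge Wh(\ell t)\ge\beta^*|C|/t+1$.
- If $C$ is a union of $j\le\ell$ groups, then $\kappa(C)=j\beta(j)$ when $p=1$, and $\kappa(C)\ge j\beta(j)+h(\ell t)$ otherwise. The claim follows because $k$ is the unique minimizer of $\beta$ on $\{1,\dots,\ell\}$.

By (5) and (8), a partition into tiles has $\mathcal E=\beta^*n/t$, and every other partition has $\mathcal E\ge\beta^*n/t+\eta$. If $G$ has a $k$-tiling, every median is therefore a partition into tiles. If it has none, no partition into tiles exists. It suffices to check whether the given list contains one. All parameters are constants, so the construction has $O(N)$ objects and polynomial size. □

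### 3.3 The remaining metrics

Proposition 5 does not cover the lattice metric, for which $L=1$ and $r(s)=s/2$. We now show that every metric with $L<\infty$ and unbounded $r$ is frustrated. We first find a nonzero value of $J_F$, and then use symmetry to obtain the right sign.

**Proposition 6.** *Let $d$ be regular, with $L<\infty$ and $r$ unbounded. For any two distinct states $A,B$ of any set $U$, there is a binary test $F$ with $J_F(A,B)\ne0$.*

*Proof.* We may assume $B\npreceq A$. Let $u=|U|$, choose $K\ge2u$ with $r(K)>u^2$, and put $p=\lfloor K/u\rfloor$. Then $p\ge2$ and $p\ge K/(2u)$.

Take $p$ copies of $U$. For each cluster of $A$, unite its $p$ copies and add new objects until the size is $K$. This defines a partition $R$ with $|A|$ clusters of size $K$. Let $Z_j$ have state $B$ on the first $j$ copies, state $A$ on the others, and singletons on the new objects. Put $e_j=D(Z_j,R)$.

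By Proposition 1, $e_0=0$ and $e_1\ge2h(K)$. On the other hand,

$$e_p\le D(\mathbf 1,R)=f(|A|K)-|A|f(K)\le uK\bigl(L-\psi(K)\bigr)<\frac{Kh(K)}u\le p\,e_1 .$$

Thus $e_j$ is not affine in $j$, and $e_{j+2}-2e_{j+1}+e_j\ne0$ for some $j$.

Use copies $j+1$ and $j+2$ as the arguments of a test with reference $R$, and use the rest of $Z_j$ as its context. Exchanging these two copies preserves $R$, so $F(A,B)=F(B,A)$. Hence $J_F(A,B)=2(e_{j+2}-2e_{j+1}+e_j)\neq0$. □

**Proposition 7.** *Every regular metric with $L<\infty$ and unbounded $r$ is frustrated.*

*Proof.* Choose $k\ge3$ with $\psi(k)>L/2$, and let $U$ be a $k\times k$ grid. Let $P$ and $Q$ be its partitions into rows and columns. Let $\Gamma$ be the group generated by row permutations, column permutations and transposition.

This group has two orbits on pairs of objects: the pairs in a common row or column, and the others. Each orbit forms a connected graph on $U$. Hence the only states fixed by $\Gamma$ are $\mathbf 0$ and $\mathbf 1$.

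Select the minimizers of $d(\cdot,P)+d(\cdot,Q)$, and then the minimizers of $d(\cdot,\mathbf 0)$ among them. The resulting set $\mathcal S_0$ is $\Gamma$-invariant. The first step removes $\mathbf 0$, because

$$d(P,Q)\le d(P,\mathbf 1)+d(\mathbf 1,Q)=2k^2\bigl(\psi(k^2)-\psi(k)\bigr)<2k^2\psi(k)=d(P,\mathbf 0)+d(\mathbf 0,Q).$$

Also $\mathbf 1\notin\mathcal S_0$, because $P$ survives the first step and $v(P)<v(\mathbf 1)$.

Let $\mathcal S\subseteq\mathcal S_0$ be an inclusion-minimal nonempty set that is selectable and $\Gamma$-invariant. It contains no fixed state, so $|\mathcal S|\ge2$. Let $A,B$ be two distinct states of $\mathcal S$ at minimum distance. Every third state $S\in\mathcal S$ satisfies $d(S,A)+d(S,B)\ge2d(A,B)$. Hence $\{A,B\}$ is selectable.

Take $F$ from Proposition 6, and put $F_\sigma(S,T)=F(\sigma S,T)$ for $\sigma\in\Gamma$. For fixed $T$, the function

$$\Phi_T(S)=\sum_{\sigma\in\Gamma}F(\sigma S,T)$$

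is a $\Gamma$-invariant sum of unary tests. Its minimizers in $\mathcal S$ form a selectable invariant set. By minimality, $\Phi_T$ is constant on $\mathcal S$. Therefore

$$\sum_{\sigma\in\Gamma}J_{F_\sigma}(A,B)=\Phi_A(A)-\Phi_A(B)+\Phi_B(B)-\Phi_B(A)=0 .$$

The term of the identity is nonzero, so some term is positive. □

**Theorem 1.** *For every regular metric, finding a median partition is NP-hard. Under ETH, no algorithm running in time $2^{o(n)}m^{O(1)}$ can output, for every ensemble, a list of partitions that contains a median.*

*Proof.* If $d$ is frustrated, it is hard by Proposition 2. Otherwise, Proposition 3 gives (4), and Proposition 7 shows that $L=\infty$ or $r$ is bounded. Then $d$ is hard by Proposition 5. Both statements follow from Definition 2. □

*Example 2.* Condition (R3) cannot be dropped. Let $d(P,Q)$ count the non-singleton clusters that belong to exactly one of $P$ and $Q$. This is an invariant additive metric. The non-singleton clusters that occur in more than half of the inputs are pairwise disjoint. Completing them with singletons gives a median in polynomial time.

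### 3.4 Other common measures

The *transfer distance* [21] is the least number of objects whose deletion makes two partitions equal. The *van Dongen distance* [22] is

$$2n-\sum_{C\in P}\max_{C'\in Q}|C\cap C'|-\sum_{C'\in Q}\max_{C\in P}|C\cap C'| .$$

Both are metrics that satisfy (R1) and (R2), but not (R3).

**Corollary 1.** *Theorem 1 also holds for the transfer and van Dongen distances.*

*Proof.* Apply the construction of Proposition 2 with $|U|=2$, $A=\mathbf 0$, $B=\mathbf 1$, no selection steps, and $F(S,T)=d(S\sqcup T,\mathbf 1)$. For both metrics, $J_F(A,B)=3+2-2-2=1$.

That proof uses (R3) only at level 0, where now $Z^-=\mathbf 0$. For both metrics $d(\mathbf 0,Z)=n-|Z|$, and by (R2) every proper partition has cost $n-|Z^+|$ at this level.

Suppose that deleting a set $H$ makes $Z$ and $Z^+$ equal. Then $|Z|\le|Z^+|+|H|$. Equality forces all objects of $H$ to be singletons of $Z$, and then $Z\preceq Z^+$. So every improper $Z$ has transfer distance at least $|Z|-|Z^+|+1$ from $Z^+$, and it loses at least 1 at level 0.

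The same holds for the van Dongen distance, which is at least the transfer distance. Indeed, choose a largest intersection for each cluster of either partition, and delete the rest of that cluster. The two partitions agree on what remains. □

**Corollary 2.** *It is NP-hard to find a partition with maximum total similarity to an ensemble for the adjusted Rand index, the Jaccard index, and the normalized mutual information $2I(P;Q)/(H(P)+H(Q))$.*

*Proof.* Let $d$ be the Mirkin distance for the first two indices, and the entropy metric (2) with $f(s)=s\log_2s$ for the third. Write $a=v(Z)$, $b=v(R)$ and $d=d(Z,R)$. Up to a constant factor, one minus the index equals $d/\nu$, where $\nu$ is respectively

$$a+b-\frac{2ab}{f(n)},\qquad a+b+d,\qquad 2f(n)-a-b .$$

For both metrics $g$ is constant and $L=\infty$, so Proposition 5 applies. Let $X$ be the objects of its ensemble. If a partition into tiles exists, every other partition has $SoD$ larger by at least a constant $\eta\in(0,1]$.

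Append the same $p\ge2$ new clusters of size two to every input. By (2), splitting the clusters of $Z$ into their old and new objects does not increase any distance to an input. So the minimum of $SoD$ is unchanged, and restricting $Z$ to $X$ does not increase $SoD$.

Let $\Delta=f(|X|)$, and let $\nu_0\ge p$ be the value of $\nu$ at $a=b=pf(2)$ and $d=0$. For each input $R$ we have $|b-pf(2)|\le\Delta$ and $|a-b|\le d$. Hence $|\nu-\nu_0|\le2(d+\Delta)$.

The minimum of $SoD$ is at most $m\Delta$. Put $\Theta=m\Delta+1$. For polynomially large $p$,

$$\frac{\nu_0d}{\nu}\ge\frac{\nu_0d}{\nu_0+2(d+\Delta)}\ge\min\{d,\Theta\}-\frac{\eta}{3m},$$

and $\nu_0d/\nu\le d+\eta/(3m)$ whenever $d\le\Theta$. An optimum $Z$ for the index therefore satisfies

$$\sum_i\min\{d(Z,P_i),\Theta\}\le\min SoD+2\eta/3<\Theta .$$

No term is truncated, so $SoD(Z)\le\min SoD+2\eta/3$. The restriction of $Z$ to $X$ is thus a partition into tiles whenever one exists. □

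## 4 Quota Prunes and Discussion

Theorem 1 concerns the worst case, and a prune can still be useful on particular ensembles. We now determine when the prunes proposed in [8] are valid.

Let $\gamma(xy,\mathbb P)$ be the fraction of inputs that place $x$ and $y$ together, and let

$$c_q(\mathbb P)=\bigvee\{P_{xy}:\gamma(xy,\mathbb P)>q\}.$$

A metric *allows the $q$-prune* if $c_q(\mathbb P)\preceq Z$ for every ensemble $\mathbb P$ and every median $Z$. The case $q=1/2$ is the majority prune.

### 4.1 Metrics that allow a quota prune

**Theorem 2.** *Let $d$ be any metric on $\mathbb P_X$, let $1/2\le q<1$, and put $\theta=(1-q)/q$. Then $d$ allows the $q$-prune if and only if, whenever $P_{xy}\npreceq P$, there is a probability distribution $\pi$ on $\mathbb P_X\setminus\{P\}$ such that*

$$\sum_Q\pi(Q)\bigl(\theta\,d(P,Q)+d(Q,R)\bigr)\le d(P,R)\qquad\text{for all }R\succeq P_{xy}. \tag{9}$$

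*Proof.* Suppose that (9) holds and $\gamma=\gamma(xy,\mathbb P)>q$. Put $c=\sum_Q\pi(Q)d(P,Q)>0$. Apply (9) to the inputs that place $x,y$ together, and the triangle inequality to the others. This gives

$$\sum_Q\pi(Q)SoD(Q)-SoD(P)\le mc\,(1-\gamma-\theta\gamma)<0.$$

So $P$ is not a median.

Conversely, suppose that no $\pi$ exists for some $P$ and $P_{xy}$. By the minimax theorem, there is a distribution $\rho$ on $\{R:R\succeq P_{xy}\}$ such that

$$\theta\,d(P,Q)+\sum_R\rho(R)\bigl(d(Q,R)-d(P,R)\bigr)>0\qquad\text{for all }Q\ne P.$$

These finitely many strict inequalities persist for a nearby rational distribution and a rational $\theta'\in(0,\theta)$ close to $\theta$. Form an ensemble with multiplicities proportional to $\theta'$ for $P$ and to $\rho(R)$ for each $R$. Its unique median is $P$, although $\gamma(xy,\mathbb P)=1/(1+\theta')>q$. □

Condition (9) is a fractional version of the notion of a gated set [23]. For the majority prune it leads to an explicit formula. Call $d$ *monotone* if $d(P,Q)\le d(P,R)$ whenever $P\preceq Q\preceq R$.

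**Corollary 3.** *A monotone metric on $\mathbb P_X$ allows the majority prune if and only if, with $v=d(\mathbf 0,\cdot)$,*

$$d(P,Q)=2v(P\vee Q)-v(P)-v(Q)\qquad\text{for all }P,Q. \tag{10}$$

*Proof.* Let $P_{xy}\npreceq P$ and $P^+=P\vee P_{xy}$. If (10) holds, the distribution concentrated on $P^+$ satisfies (9) with $\theta=1$.

Conversely, assume the majority prune. For $\theta=1$, the triangle inequality shows that every partition in the support of $\pi$ lies between $P$ and all $R\succeq P_{xy}$. Among the partitions with this betweenness property, let $G$ be farthest from $P$. Then $G\succeq P_{xy}$, since otherwise (9), applied at $G$, would give a farther one.

Also, $G$ is a median of $(P,P^+)$, so the prune gives $G\succeq P$. Thus $G\succeq P^+$. By monotonicity,

$$d(P,G)\ge d(P,P^+)=d(P,G)+d(G,P^+),$$

and so $G=P^+$.

Joining atoms one at a time now shows that $P\vee S$ lies between $P$ and $R$ whenever $S\preceq R$. Taking $P=\mathbf 0$ gives $d(S,R)=v(R)-v(S)$. Taking $S=R$ then gives (10). □

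Leclerc [10] established the relation between majorities and medians for metrics defined by valuations. In Corollary 3 the valuation form is a conclusion.

Formula (10) implies (R3). Hence every invariant, additive, monotone metric that allows the majority prune has an NP-hard median problem.

*Example 3.* For $1/2<q<1$, put $\varepsilon=2q-1$ and $d=\delta+\varepsilon\tau$. Then $d(P,P^+)=1+\varepsilon$, and $d(P,R)-d(P^+,R)\ge1-\varepsilon$ for $R\succeq P_{xy}$. Since $\theta=(1-\varepsilon)/(1+\varepsilon)$, this regular metric allows the $q$-prune. It does not allow the majority prune. Two distinct atoms on three objects are at distance $2+\varepsilon\sqrt3$, whereas (10) requires $2+2\varepsilon$.

### 4.2 The price of a quota prune

**Proposition 8.** *Let $d$ be a regular metric that allows the $q$-prune on every set of objects, where $q<1$. If $s>1/(1-q)$ is an integer, then $d\le2f(s)\,\delta$.*

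*Proof.* On $\{1,\dots,a+b\}$, let $R_i$, for $0\le i<s$, be the partition into intervals obtained by cutting after every $j\equiv i\pmod s$. Consecutive objects are together in a fraction at least $1-1/s>q$ of these inputs. So their median is $\mathbf 1$.

Let $Z$ consist of the first $a$ and the last $b$ objects. Dissolving at most one cluster of $R_i$ into singletons gives a refinement of $Z$. Hence $D(R_i,Z)\le f(s)$ by Proposition 1. Therefore

$$0\le SoD(Z)-SoD(\mathbf 1)=\sum_i\bigl(2D(R_i,Z)-d(Z,\mathbf 1)\bigr)\le s\bigl(2f(s)-d(Z,\mathbf 1)\bigr).$$

By (R2), merging any two clusters moves a partition by at most $2f(s)$. The path from $P$ to $Q$ through $P\vee Q$ consists of $\delta(P,Q)$ merges and splits. □

Thus a regular metric that allows a quota prune charges only a bounded amount for merging two clusters, however large they are. The metrics of the form (2) in Example 1 have $f(n)/n\to\infty$, while $\delta(\mathbf 0,\mathbf 1)=n-1$. None of them allows a fixed quota below 1.

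## 5 Conclusions

We proved that the median partition problem is NP-hard for every invariant, additive metric aligned with the partition lattice. Under ETH, no subexponential-time prune can list a set of candidates that is guaranteed to contain a median. The proof rests on an alternative. Either two local states of a partition can encode independent sets, or an ensemble can force clusters of one size $k\ge3$ and so encode tilings. The same reductions give NP-hardness for five common measures outside the family.

We also characterized the metrics that allow each quota prune. Among monotone metrics, the majority prune forces the form (10). Among regular metrics, any fixed quota below 1 forces a bounded cost for merging clusters.

Our reductions use polynomially many input partitions and concern exact medians. It remains open whether every regular metric is already hard for three partitions, and whether every regular metric leads to an APX-hard problem.
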